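# A Complete Classification of Tractability for RCC-8 in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether a set of RCC-8 constraints can be realized by plane regions bounded by Jordan curves. We determine the complexity of this problem for each of the $2^{256}$ subclasses of RCC-8. It is polynomial for subclasses contained in one of six explicitly given classes, and NP-complete for all others. The proof is not machine-assisted. Within the six classes, realizability coincides with ordinary satisfiability. Hence a subclass is NP-complete as soon as the restriction to such regions changes the answer on a single instance.

## 1. Introduction

The eight relations of RCC-8 (Randell, Cui, & Cohn, 1992) are a standard vocabulary for qualitative spatial reasoning, and they have two standard readings. In the *satisfiability* problem, a region is any non-empty regular closed subset of a topological space, and it may have many pieces. In the *realizability* problem, a region is a part of the plane bounded by a Jordan curve. The second reading is the one used by Egenhofer (1991) for geographical databases.

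Much is known about tractable cases of satisfiability. Jonsson and Drakengren (1997) classified all $2^{32}$ subclasses of the coarser algebra RCC-5 with the help of a computer. Renz and Nebel (1999) and Renz (1999) found the maximal tractable subclasses of RCC-8 that contain all basic relations. Bodirsky and Bodor (2020) classified the expansions of the basic RCC-5 relations by first-order definable relations of any arity.

The algorithms in these papers do not decide realizability, since a satisfiable set of constraints need not have a drawing. The closest results on realizability are the following.

- Grigni, Papadias, and Papadimitriou (1995) proved NP-hardness for several particular sets of relations, building on the hardness of recognizing string graphs (Kratochvíl, 1991).
- Schaefer, Sedgwick, and Štefankovič (2003) proved that the general problem is in NP.
- Kontchakov, Pratt-Hartmann, and Zakharyaschev (2014) studied RCC-8 with connectedness constraints in Euclidean spaces. Schockaert and Li (2015) determined which sets of basic relations guarantee that satisfiable, fully specified networks have convex realizations in a given dimension.

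Jonsson and Drakengren suggested both realizability and the passage to RCC-8 as directions for further work, and they left open whether a complete classification is feasible for an algebra of that size. We take the two steps together. Our main result, Theorem 5.4, classifies realizability for every subclass of RCC-8. Unless P = NP, there are exactly six maximal tractable subclasses. The classification of realizability for RCC-5 is a corollary.

No enumeration is needed, because hardness has only two sources. One is a single exceptional relation. The other is any pair of disjoint, non-empty, symmetric and irreflexive relations. Such a pair can be trivial for satisfiability, and it can mix separation, touching and containment in ways that have no evident geometric meaning. Our main tool for these mixtures is a Ramsey argument. We replace an instance by a lexicographic power of itself, and show that every realization of the power contains a copy of the instance in which only two types of relation occur.

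Section 2 introduces the algebra and the results that we quote. Section 3 treats the six tractable subclasses and Section 4 the two sources of hardness. Section 5 shows that these cases are exhaustive. We end with a discussion.

## 2. The RCC-8 Algebra

A *region* is a non-empty regular closed subset of a topological space. A *disc* is a Jordan curve in the plane together with its inside. Any two regions stand in exactly one of the eight *basic relations* in Table 1.

| Relation | Meaning |
|---|---|
| $X\ \mathrm{DC}\ Y$ | $X\cap Y=\varnothing$ |
| $X\ \mathrm{EC}\ Y$ | $X$ and $Y$ meet, but their interiors do not |
| $X\ \mathrm{PO}\ Y$ | the interiors meet, and neither region contains the other |
| $X\ \mathrm{TPP}\ Y$ | $X\subsetneq Y$ and $X\not\subseteq \operatorname{int}Y$ |
| $X\ \mathrm{NTPP}\ Y$ | $X\subsetneq Y$ and $X\subseteq \operatorname{int}Y$ |
| $X\ \mathrm{TPPI}\ Y$ | $Y\ \mathrm{TPP}\ X$ |
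| $X\ \mathrm{NTPPI}\ Y$ | $Y\ \mathrm{NTPP}\ X$ |
| $X\ \mathrm{EQ}\ Y$ | $X=Y$ |

Table 1: The basic relations of RCC-8.

A *relation* is a set of basic relations, read as a disjunction. We identify a basic relation with its singleton. We write $\bot$ and $\top$ for the empty and universal relations, and $R_8$ for the set of all 256 relations.

A finite set $\Theta$ of formulae $XRY$ is *satisfiable* if its variables can be interpreted as regions of some space so that all formulae hold. It is *realizable* if this can be done with discs. For $\mathcal S\subseteq R_8$, the problem REAL($\mathcal S$) is:

INSTANCE: A finite set $\Theta$ of formulae with relations from $\mathcal S$.
QUESTION: Is $\Theta$ realizable?

We use the abbreviations

$$\mathrm{DR}=\{\mathrm{DC},\mathrm{EC}\},\qquad \mathrm{PP}=\{\mathrm{TPP},\mathrm{NTPP}\},\qquad \mathrm P=\mathrm{PP}\cup\mathrm{EQ},$$

$$\mathrm T=\{\mathrm{TPP},\mathrm{TPPI}\},\qquad \mathrm N=\{\mathrm{NTPP},\mathrm{NTPPI}\},\qquad \mathrm W=\{\mathrm{TPP},\mathrm{NTPPI}\}.$$

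The converse of $R$ is $R^\smile$. A relation $R$ is *symmetric* if $R=R^\smile$, *irreflexive* if $\mathrm{EQ}\notin R$, and *trivial* if $R\subseteq\mathrm{EQ}$.

**Definition 2.1** The five *types* are DC, EC, PO, T and N. A *clash* is a pair of disjoint, non-empty, symmetric and irreflexive relations. Equivalently, it is a pair of disjoint non-empty unions of types.

Composition of basic relations is given in Table 2. It has EQ as identity and distributes over unions. Note that $\mathrm{EQ}\in R\circ S$ iff $R^\smile\cap S\neq\bot$.

| $\circ$ | DC | EC | PO | TPP | NTPP | TPPI | NTPPI |
|---|---|---|---|---|---|---|---|
| DC | $\top$ | $L$ | $L$ | $L$ | $L$ | DC | DC |
| EC | $L^\smile$ | DR, PO, T, EQ | $L$ | EC, $K$ | $K$ | DR | DC |
| PO | $L^\smile$ | $L^\smile$ | $\top$ | $K$ | $K$ | $L^\smile$ | $L^\smile$ |
| TPP | DC | DR | $L$ | PP | NTPP | DR, PO, T, EQ | $L^\smile$ |
| NTPP | DC | DC | $L$ | NTPP | NTPP | $L$ | $\top$ |
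| TPPI | $L^\smile$ | EC, $K^\smile$ | $K^\smile$ | PO, T, EQ | $K$ | $\mathrm{PP}^\smile$ | NTPPI |
| NTPPI | $L^\smile$ | $K^\smile$ | $K^\smile$ | $K^\smile$ | PO, T, N, EQ | NTPPI | NTPPI |

Table 2: Composition. Commas denote unions, $K=\mathrm{PO}\cup\mathrm{PP}$ and $L=\mathrm{DR}\cup K$.

We need three published results.

**Theorem 2.2**

1. (Schaefer et al., 2003) REAL($R_8$) is in NP.
2. (Li & Ying, 2003) Table 2 is exact for discs: discs $X,Y$ satisfy $X(R\circ S)Y$ iff $XRZ$ and $ZSY$ for some disc $Z$.
3. (Chen, Grigni, & Papadimitriou, 2002) The intersection graph of $n$ discs with pairwise disjoint interiors has at most $27n$ maximal cliques.

We also use standard consequences of the Schoenflies theorem. A disc can be approximated by discs lying in its interior, and by discs having it in their interior. Discs with disjoint boundaries have type DC or N. Any pair of discs in NTPP can be mapped to any other by a homeomorphism of the plane.

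A *subalgebra* is a subset of $R_8$ closed under converse, intersection and composition. Let $\overline{\mathcal S}$ be the least subalgebra containing $\mathcal S$.

**Lemma 2.3** REAL($\overline{\mathcal S}$) reduces in polynomial time to REAL($\mathcal S$).

**Proof:** By Theorem 2.2(2), each relation of $\overline{\mathcal S}$ is defined on discs by a fixed set of formulae over $\mathcal S$ with auxiliary variables. Substitute these definitions. □

**Lemma 2.4** If a subalgebra contains a non-empty $M\subseteq\mathrm{DR}$ and a non-trivial symmetric $Q\subseteq \mathrm T\cup\mathrm N\cup\mathrm{EQ}$, then it contains PO.

**Proof:** We have $K\subseteq M\circ Q\subseteq L$. Hence $U=Q\cap(M\circ Q)$ is a non-empty subset of PP. The relation $(M\circ Q)\cap(U^\smile\circ U)$ contains PO and is contained in $K$. Its intersection with its converse is PO. □

## 3. Tractable Subclasses of RCC-8

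The six subclasses are defined in Table 3.

| Class | Condition on $R$ | Size |
|---|---|---|
| $R_8^{\mathrm{EQ}}$ | $\mathrm{EQ}\in R$ or $R=\bot$ | 129 |
| $R_8^{b}$ for $b=\mathrm{DC},\mathrm{EC}$ | $b\in R$ or $R$ is trivial | 130 each |
| $R_8^{\mathrm{PO}}$ | $\mathrm{PO}\in R$, or $R\subseteq\mathrm P$, or $R\subseteq\mathrm P^\smile$ | 142 |
| $R_8^{b}$ for $b=\mathrm{TPP},\mathrm{NTPP}$ | ($b\in R$ or $R\subseteq \mathrm P^\smile$) and ($b^\smile\in R$ or $R\subseteq\mathrm P$) | 74 each |

Table 3: The six tractable subclasses.

We start with a construction of a familiar kind (cf. Golumbic, Rotem, & Urrutia, 1983; Schockaert & Li, 2015).

**Lemma 3.1** Let $\le$ be a partial order on a finite set $V$. Let $\tau$ be a set of pairs $x<y$ such that $(x,w)\in\tau$ and $x\le y<z\le w$ imply $(y,z)\in\tau$. Then $V$ can be represented by convex polygons so that the pairs in $\tau$ are in TPP, the other pairs $x<y$ are in NTPP, and incomparable pairs are in PO.

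**Proof:** Consider the monotone maps $\varphi:V\to\{1,\dots,|V|\}$ for which $x<y$ and $\varphi(x)=\varphi(y)$ imply $(x,y)\in\tau$. List them as $\varphi_1,\dots,\varphi_m$, with repetitions if necessary so that $m\ge3$. They include all linear extensions, so each incomparable pair is strictly ordered in both ways.

Each $(a,b)\in\tau$ is identified by some $\varphi_j$. To see this, take a linear extension that lists first the elements $x\le b$ with $x\not\ge a$, then the interval $[a,b]$, and then the rest. Give the whole interval one value.

Take $m$ equally spaced rays from the origin. Represent $x$ by the polygon whose vertex on the $j$th ray is at distance $\rho+\varphi_j(x)$. These polygons have the required relations, and they are convex for large $\rho$. □

**Corollary 3.2** Let $\pi:V\to\mathbb R$ and $\theta>0$. There are discs such that $x\ \mathrm{NTPP}\ y$ when $\pi(y)-\pi(x)\ge\theta$, $x\ \mathrm{TPP}\ y$ when $0<\pi(y)-\pi(x)<\theta$, and distinct elements with equal positions have type T.

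**Proof:** Order $V$ linearly by position, breaking ties arbitrarily. Let $\tau$ consist of the pairs at distance less than $\theta$. □

**Theorem 3.3** For each class in Table 3, realizability is decidable in polynomial time. Moreover, every satisfiable instance over the class is realizable by convex polygons.

**Proof:** In each case we give a polynomial test that is necessary for satisfiability and sufficient for realizability by convex polygons.

For $R_8^{\mathrm{EQ}}$, reject if $\bot$ occurs. Otherwise use one triangle for all variables.

For $R_8^{\mathrm{DC}}$ and $R_8^{\mathrm{EC}}$, identify variables joined by the relation EQ. Reject if $\bot$ occurs or some formula $XRX$ has $\mathrm{EQ}\notin R$. Otherwise use disjoint triangles, or triangles that meet only in one common vertex, respectively.

For $R_8^b$ with $b\in\mathrm{PP}$, take any model. Order its distinct regions by a linear extension of inclusion, and replace them by a chain of polygons in which every earlier member has relation $b$ to every later one. If $XRY\in\Theta$ and $X$ precedes $Y$, then $R\not\subseteq\mathrm P^\smile$, so $b\in R$. The opposite case is symmetric. Thus $\Theta$ is satisfiable iff it is satisfied in such a chain. Reading $b,b^\smile,\mathrm{EQ}$ as $<,>,=$ and deleting the other basic relations gives an instance of the point algebra, which is polynomial (van Beek, 1992).

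The class $R_8^{\mathrm{PO}}$ lies in one of the classes for which Renz (1999) showed satisfiability to be tractable. We give a direct Horn encoding, in the spirit of Renz and Nebel (1999). Close $\Theta$ under converses. Use atoms $p(X,Y)$ for $X\subseteq Y$ and $t(X,Y)$ for $X\{\mathrm{TPP},\mathrm{EQ}\}Y$. State that $p$ is transitive, that $t$ is reflexive and implies $p$, and that

$$t(X,U)\wedge p(X,Y)\wedge p(Y,Z)\wedge p(Z,U)\rightarrow t(Y,Z).$$

For each $XRY\in\Theta$, add

- $p(X,Y)$, if $R\subseteq\mathrm P$;
- $\neg p(X,Y)\vee\neg p(Y,X)$, if $\mathrm{EQ}\notin R$;
- $t(X,Y)\to p(Y,X)$, if $\mathrm{TPP}\notin R$;
- $p(X,Y)\to t(X,Y)$, if $\mathrm{NTPP}\notin R$.

Every model of $\Theta$ satisfies these Horn clauses. Conversely, given a satisfying assignment, identify variables that are $p$-related in both directions. By the displayed clause, $t$ respects this identification and its strict pairs form a set $\tau$ as in Lemma 3.1.

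Consider a formula $XRY$ and the polygons given by the lemma. They are in PO only if $R$ is contained in neither $\mathrm P$ nor $\mathrm P^\smile$, and then $\mathrm{PO}\in R$. In every other case, the last three kinds of clause ensure that their relation belongs to $R$. □

## 4. NP-Complete Subclasses of RCC-8

We show that W is hard and that every clash is hard. By Theorem 2.2(1), only NP-hardness needs proof.

**Theorem 4.1** REAL($\{\mathrm W\}$) is NP-complete.

**Proof:** Write $x\to y$ for $x\,\mathrm W\,y$. In a realization, call this arc *short* if TPP holds and *long* if NTPPI holds. We use two facts.

(a) A directed triangle has exactly one long arc. Three short arcs would form a cycle of proper inclusions, and two long arcs would force NTPP on the third.

(b) If $x\to y\to z$ and $x\to z$, and one of the first two arcs is long, then $x\to z$ is long. Otherwise $x\subset z$, which forces NTPP on the other of the first two arcs.

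An *implication* from an arc $a_0\to b_0$ to an arc $a_4\to b_4$ consists of new variables $a_i,b_i$ ($1\le i\le3$) and the arcs

$$a_{i+1}\to a_i,\qquad b_i\to b_{i+1},\qquad a_{i+1}\to b_i,\qquad a_{i+1}\to b_{i+1}\qquad(0\le i\le3).$$

By (b), if its source is long then so is its target.

We reduce from 3-SAT. Each clause gets a directed triangle, with one arc for each literal occurrence. Each pair of complementary occurrences gets a new triangle $x\to y\to z\to x$, with implications from the two occurrence arcs to $x\to y$ and $y\to z$, respectively. In a realization, (a) selects one literal from each clause and prevents the selection of complementary literals. Hence the formula is satisfiable.

Conversely, select a true literal in each clause. We give positions for Corollary 3.2 with $\theta=10$. Place each clause triangle at $0,6,12$ so that the selected arc is long.

Of two complementary occurrences, at least one is short, with positions $(t,t+6)$ for some $t\in\{0,6\}$. Place its target at $(t-1,t+7)$ and interpolate its implication linearly. All arcs of this implication are then short. Put the third variable of the new triangle at $t-7$ if this target is $x\to y$, and at $t+13$ if it is $y\to z$. This satisfies the triangle, and the other target is long, at $(t+7,t-7)$ or $(t+13,t-1)$.

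In the other implication, place $(a_1,b_1)$ at $(30,-20)$ and interpolate linearly from there to the target. The arcs $a_{i+1}\to a_i$ and $b_i\to b_{i+1}$ with $i\ge1$ are short, and all its other arcs are long. □

Instances over a clash are conveniently viewed as coloured graphs.

**Definition 4.2** A *pattern* is a finite non-empty graph whose edges are coloured red or blue. An *$(A,B)$-realization* assigns discs to the vertices so that red edges are in $A$ and blue edges are in $B$.

- A *string model* assigns non-empty connected subsets of the plane to the vertices, either all compact or all open, so that red pairs are disjoint and blue pairs meet.
- A *grounded model* is a string model by compact subsets of the closed upper half-plane, each of which meets the horizontal axis.
- An *order model* is a partial order on the vertices in which red pairs are comparable and blue pairs are incomparable.

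The *lexicographic product* $G[H]$ replaces every vertex of $G$ by a copy of $H$, called a *block*. It replaces every edge of $G$ by all edges of that colour between the two blocks. Put $G^1=G$ and $G^{k+1}=G[G^k]$. Then $G^{k+l}=G^k[G^l]$.

**Lemma 4.3**

1. A pattern with an order model has a grounded model, and hence a string model.
2. A string model yields a (DC, PO)-realization. A grounded model yields an (EC, PO)-realization. An order model yields both a (T, PO)- and an (N, PO)-realization.
3. If $G$ and $H$ have models of the same kind, then so does $G[H]$.

**Proof:** A string model can be taken to consist of simple polygonal arcs in general position, with blue pairs crossing. Indeed, pass to small open neighbourhoods if the sets are compact. Put two short crossing segments in the intersection of each blue pair, and thread an arc through the segments belonging to each set. In a grounded model, we can also make the arcs start at distinct points of the axis and otherwise stay above it.

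(1) This is the construction of Golumbic et al. (1983). Let $\varphi_0,\dots,\varphi_m$ be the linear extensions, and represent $x$ by the polygonal arc through the points $(\varphi_j(x),j)$.

(2) For a string model, thicken the arcs slightly. For a grounded model, first join their starting points by segments to one point below the axis, and let the thickness taper to zero at that point. For an order model, use Lemma 3.1 with $\tau$ containing all strict pairs or none.

(3) For order models, use the lexicographic order. For grounded models, replace each arc of $G$ by close parallel arcs, one for each vertex of $H$. Continue them at their far end by a very small copy of the model of $H$.

For string models, thicken the arcs of $G$ to thin open strips. Map the plane homeomorphically onto each strip, sending the two endpoints of every arc of $H$ close to opposite ends of the strip. This is possible because such a homeomorphism can be prescribed on finitely many points. The strips of a red pair are disjoint. The strips of a blue pair cross in a parallelogram. Arcs from the two strips traverse it between different pairs of opposite sides, so they meet. □

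We next need hardness of the three kinds of model for patterns of bounded degree. Without the degree bound, hardness is known for order models (Golumbic, Kaplan, & Shamir, 1995) and for string models (Kratochvíl, 1991).

We reduce from the following NP-complete problem (Lovász, 1973). An instance $\Phi$ is a non-empty set of clauses, each a triple of distinct Boolean variables. It is *satisfiable* if some assignment is non-constant on every clause.

**Lemma 4.4** From $\Phi$ one can compute in polynomial time patterns $G_1,G_2,G_3$, each with a red edge and with degrees bounded by an absolute constant, such that:

1. If $\Phi$ is satisfiable, then $G_1$ has an order model and an (N, T)-realization. If $G_1$ has an order model, then $\Phi$ is satisfiable.
2. $\Phi$ is satisfiable iff $G_2$ has a grounded model.
3. If $\Phi$ is satisfiable, then $G_3$ has a string model and a $(\mathrm{DC},r)$-realization for each type $r\ne\mathrm{DC}$. If $G_3$ has a string model, then $\Phi$ is satisfiable.

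**Proof:** Give each clause $C$ four symbols $C_0,C_1,C_2,C_3$, and let $C_4$ mean $C_1$. A linear order of $C_1,C_2,C_3$ makes the $i$th occurrence in $C$ true iff $C_i<C_{i+1}$. The six orders give exactly the six non-constant triples of values. A cyclic order of all four symbols is read as a linear order starting after $C_0$. The value of the $i$th occurrence is then the orientation of $(C_0,C_i,C_{i+1})$.

List the occurrences of each variable, and call two consecutive ones a *link*. Then $\Phi$ is satisfiable iff the orders can be chosen so that linked occurrences have equal values. Each clause takes part in at most six links, which bounds the degrees below. For a link between occurrence $i$ of $C$ and occurrence $j$ of $C'$, write

$$(o,a,b)=(C_0,C_i,C_{i+1}),\qquad (o',a',b')=(C'_0,C'_j,C'_{j+1}).$$

(1) Make $C_1,C_2,C_3$ a red triangle. The gadget $[uu'|v]$ is a blue path with seven edges from $u$ to $u'$ through new vertices, with all eight vertices joined to $v$ in red. In an order model, consecutive vertices of the path lie on the same side of $v$, by transitivity. For each link, add a new vertex $e$ and the gadgets

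$$[ae|b],\qquad [bb'|e],\qquad [ea'|b'].$$

They force $a<b\iff e<b\iff e<b'\iff a'<b'$. Thus an order model gives a satisfying assignment.

Conversely, given a satisfying assignment, place $C_1,C_2,C_3$ at $0,2,4$ in the appropriate order. Place $e$ at $-2$ if the linked occurrences are true and at $6$ otherwise. Space each path evenly. Red pairs have distance at least $2$ and blue pairs have distance less than $1$. Corollary 3.2 with $\theta=1$ gives an (N, T)-realization, in which NTPP is an order model.

(2) Make $C_0,\dots,C_3$ a red clique. The gadget $[uu'|vw]$ has new vertices $m,n$, blue edges $um,mu',vn,nw$, and all red edges between $\{u,m,u'\}$ and $\{v,n,w\}$. For each link, add a new vertex $e$ and the gadgets

$$[ae|bo],\qquad [bb'|eo],\qquad [ea'|b'o],\qquad [oo'|a'b'].$$

In a grounded model, choose a point on the axis in every set, and regard the axis as a circle. The two halves of a gadget have disjoint connected unions, so the points of $u,u'$ do not interleave with those of $v,w$. In each of our gadgets $vw$ is a red edge, so $v$ and $w$ have distinct points. Therefore $(u,v,w)$ and $(u',v,w)$ have the same orientation. It follows that

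$$(o,a,b),\quad(o,e,b),\quad(o,e,b'),\quad(o,a',b'),\quad(o',a',b')$$

all have the same orientation, and $\Phi$ is satisfiable.

Conversely, use the positions from (1), place each $C_0$ at $-4$, and perturb the positions to make them distinct. Represent these vertices by points of the axis, and $m,n$ by semicircles. The pairs in a gadget do not interleave, so this is a grounded model.

(3) First form a multigraph $H$. For each clause take a *star*, consisting of four paths of length two from a centre to the *tips* $C_0,\dots,C_3$. Call the edges at the tips *spokes*, and call the star without its tips and spokes the *hub*. For each link, add three edges $oo'$, $ab'$ and $ba'$. These edges and the two stars form the *subgraph of the link*.

The vertices of $G_3$ are the *cells* of $H$, meaning its vertices and edges. Join every edge of $H$ to its two endpoints in blue. Join two cells in red if they are disjoint, endpoints included, and lie in one star or in the subgraph of one link.

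Given a satisfying assignment, draw the stars apart from each other with the appropriate cyclic orders. For a link, $(o,a,b)$ and $(o',b',a')$ have opposite orientations. Its three edges can therefore be drawn disjointly, avoiding the stars. Replace vertices by small discs and edges by thin discs. The two ends of an edge disc can be made to touch, overlap, or contain the vertex discs, tangentially or not. This gives all the required realizations, and each of them is a string model.

Conversely, take a string model by open sets. The sets of the hub of $C$ have a connected open union. Choose in it a polygonal disc $Z_C$ that meets all four spoke sets. Within each spoke set, follow a polygonal arc from a point of the corresponding tip set until it first reaches $Z_C$. The tip sets miss $Z_C$, and the spoke sets are pairwise disjoint. We thus obtain four distinct points of $\partial Z_C$, and hence a cyclic order of $C_0,\dots,C_3$.

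For a link, the discs $Z_C$ and $Z_{C'}$ are disjoint. Unite the set of each of its three edges with the two tip sets and the two chosen arcs at its ends. The three unions are path-connected and pairwise disjoint, and they meet the two discs only at the chosen boundary points. Three disjoint arcs that join two disjoint discs from the outside have opposite orientations at the two discs. Hence $(o,a,b)$ and $(o',a',b')$ have the same orientation, and $\Phi$ is satisfiable. □

The next lemma is the main tool. Its starting point is the classical vertex-partition property of lexicographic products. When discs are assigned to the vertices of a pattern, the *type* of a pair of vertices means the type of their discs.

**Lemma 4.5** For every $\Delta\ge1$ there is a $c$ with the following property. Let $G$ be a pattern of maximum degree at most $\Delta$. Assign discs to the vertices of $G^c$ so that adjacent vertices get distinct discs. Then there are a type $r\neq\mathrm{PO}$ and a copy of $G$ in $G^c$ such that every edge of the copy has type $r$ or PO. If $r=\mathrm{EC}$, then moreover some disc is EC to all discs of the copy.

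**Proof:** First choose $s\ge3$ with the following property. Suppose each vertex $g$ of $G$ has a set $Y_g$ of size $s$, and for each edge $gh$ the pairs in $Y_g\times Y_h$ are labelled by basic relations. Then the sets can be shrunk to triples so that each such product has only one label. To obtain $s$, split the edges into $2\Delta-1$ matchings and apply the bipartite Ramsey theorem to one matching at a time. Thus $s$ depends only on $\Delta$.

Call a set of vertices of $G^c$ *$k$-large* if it contains a copy of $G^k$. Then:

(∗) If a $(k+l)$-large set is split into two parts, either the first is $k$-large or the second is $l$-large.

Indeed, in $G^k[G^l]$ either the first part meets every block or the second contains a block.

*Stabilization.* Let $X$ be a non-empty vertex set and let $r$ be one of DC, EC, N. An *$r$-clique* is a set of vertices that pairwise have type $r$, whether or not they are adjacent. Let $\omega_r(X)$ be the minimum of $s$ and the largest size of an $r$-clique in $X$. Let $\gamma(X)=0$ if some disc is EC to all discs of $X$, and $\gamma(X)=1$ otherwise. None of these four parameters increases on passing to a subset, and their sum lies between $3$ and $3s+1$.

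Put $k_0=1$, $k_{i+1}=(3s\Delta+1)k_i+1$ and $c=k_{3s}$. Start with all vertices of $G^c$. For $i=3s-1,\dots,0$, try to pass to a $k_i$-large subset with a smaller parameter sum. Some attempt must fail. At the first failure we have a number $k$ and a $((3s\Delta+1)k+1)$-large set $X$, all of whose $k$-large subsets have the same four parameters as $X$.

For $v\in X$, let $X_r(v)$ be the set of vertices in $X$ that have type $r$ with $v$. Call $r$ *rare* if no $X_r(v)$ is $k$-large.

Suppose that $X_r(v)$ is $k$-large. Each of its $r$-cliques can be extended by $v$, and yet $\omega_r(X_r(v))=\omega_r(X)$. Hence $\omega_r(X)=s$. So if $r$ is not rare, every $k$-large subset of $X$ contains an $r$-clique of size $s$. If EC is not rare, we also get $\gamma(X)=\gamma(X_{\mathrm{EC}}(v))=0$.

*Selection.* Let $r$ be the first of DC, EC, N that is not rare, and let $r=\mathrm T$ if all three are rare. The set $X$ contains $(3s\Delta+1)k$-large blocks $X_g$, one for each vertex $g$ of $G$, such that any choice of one vertex per block is a copy of $G$.

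Choose sets $Y_g\subseteq X_g$ one after another. To choose $Y_g$, first delete from $X_g$ all vertices that have a rare type with a member of a previously chosen $Y_h$, where $h$ is adjacent to $g$. This deletes at most $3s\Delta$ sets, none of them $k$-large. By (∗), the remainder is $k$-large. In it, let $Y_g$ be an $r$-clique of size $s$, or a single vertex if $r=\mathrm T$.

No rare type occurs between adjacent sets, so we are done if $r=\mathrm T$. Otherwise shrink the sets to triples so that only one basic relation occurs between any two adjacent triples. We show that its type is $r$ or PO.

- Let $r=\mathrm{DC}$. No disc lies inside two discs with disjoint interiors, so the type is neither T nor N. If it were EC, there would be nine distinct contact points. Joining them to interior points of the six discs would give a plane drawing of $K_{3,3}$.
- Let $r=\mathrm{EC}$. The types T and N are excluded as before, and DC is rare.
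- Let $r=\mathrm N$. Both DC and EC are rare. Suppose one triple is contained in the discs of the other. Its smallest disc lies in the interior of its largest, so it is contained in those discs non-tangentially. Hence the type is not T.

One vertex from each triple gives the required copy. If $r=\mathrm{EC}$, the last assertion follows from $\gamma(X)=0$. □

One further gadget is needed for clashes that avoid PO.

**Lemma 4.6** Let $\mathrm T\subseteq A\subseteq\mathrm T\cup\mathrm{DC}$ and $B=\mathrm N\cup\mathrm{EC}$. On variables $X_0,\dots,X_{52}$, impose $A$ on consecutive pairs and $B$ on all other pairs of distinct variables. A pair of discs $X_0,X_{52}$ extends to a realization iff it has type N.

**Proof:** *if:* Apply Corollary 3.2 with positions $0,\dots,52$ and $\theta=2$. A homeomorphism, and a reversal of the sequence if necessary, moves the end discs to the given pair.

*only-if:* No pair is in PO or EQ, so two of the discs are properly nested whenever their interiors meet. Suppose $X_0\ \mathrm{EC}\ X_{52}$. Call a disc *outer* if its interior contains both end discs.

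For $2\le i\le50$, the disc $X_i$ meets both end discs, so it lies in the interior of neither. If its interior contains one of them, then its interior contains a common point of the two, so $X_i$ is not EC to the other. Thus $X_i$ is either outer or EC to both end discs.

At most one disc is outer. To see this, note that every $X_j$ meets an end disc and is therefore nested with every outer disc. Suppose that $X_i$ is the largest outer disc and $X_k$ is another one. Then $0<i<52$, and both neighbours $X_{i-1},X_{i+1}$ are TPP to $X_i$.

These two neighbours are nested. This is clear if one of them is $X_k$. Otherwise $X_k\ \mathrm{NTPP}\ X_i$, so neither neighbour lies inside $X_k$, and both contain it. Being related by $B$, the neighbours have type N. But then the smaller one is NTPP to $X_i$, a contradiction.

Consequently, at least nine of the ten blocks $X_{5j+2},\dots,X_{5j+5}$ ($0\le j\le9$) consist of discs that are EC to $X_0$. No two such discs have type N, since the smaller would miss $X_0$. Hence all non-consecutive pairs among them are in EC.

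Each of these blocks $a,b,c,d$ contains a consecutive pair in DC. Otherwise all three consecutive pairs are nested. Then $a\ \mathrm{EC}\ c$ forces $c\subsetneq b$, while $b\ \mathrm{EC}\ d$ forces $b\subsetneq c$.

Take such a pair from each of nine blocks. We obtain 18 discs with disjoint interiors, whose intersection graph is a complete graph minus a perfect matching. It has $2^9>27\cdot18$ maximal cliques, contrary to Theorem 2.2(3). □

**Theorem 4.7** REAL($\{A,B\}$) is NP-complete for every clash $A,B$.

**Proof:** We may interchange $A$ and $B$.

*Case 1: $\mathrm{PO}\in B$.* Let $G=G_3$ if $\mathrm{DC}\in A$. Otherwise let $G=G_2$ if $\mathrm{EC}\in A$, and $G=G_1$ if not. Take $c$ from Lemma 4.5. It is an absolute constant, so $G^c$ has polynomial size. If $\Phi$ is satisfiable, then $G^c$ has an $(A,B)$-realization by Lemmas 4.4 and 4.3.

Conversely, apply Lemma 4.5 to an $(A,B)$-realization of $G^c$. The red edges of the resulting copy have type $r$, since $\mathrm{PO}\notin A$. There is a red edge, so $r\subseteq A$, and therefore the blue edges have type PO.

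If $r$ is T or N, then proper inclusion is an order model of $G$, and $G$ has models of all three kinds. If $r=\mathrm{DC}$, then $G=G_3$ and the discs form a string model.

If $r=\mathrm{EC}$, then $G$ is $G_2$ or $G_3$, and it suffices to find a grounded model. Let $Z$ be EC to all discs of the copy. Choose a common interior point for each blue pair. In the interior of each disc, choose a non-empty compact connected set containing its chosen points. These sets miss $Z$, so they miss some disc $Z'$ that has $Z$ in its interior. The interior of each disc of the copy meets $Z'$. Extend each chosen set by an arc within that interior until it first reaches $Z'$. Red pairs remain disjoint. Now map the outside of $Z'$ to the upper half-plane by a homeomorphism of the sphere, sending an unused point of $\partial Z'$ to infinity. This gives a grounded model.

In every case, $\Phi$ is satisfiable by Lemma 4.4. From now on, assume $\mathrm{PO}\notin A\cup B$.

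*Case 2: $\mathrm T\subseteq A$, $\mathrm N\subseteq B$ and $\mathrm{DC}\notin B$.* Here $B$ is N or $\mathrm N\cup\mathrm{EC}$. By Lemma 4.6, we can express N in both cases. Now $\Phi$ is satisfiable iff $G_1$ has an $(\mathrm N,A)$-realization. This follows from Lemma 4.4(1), since NTPP is an order model in any such realization.

*Case 3: $\mathrm{DC}\in A$, and Case 2 does not apply.* If $\Phi$ is satisfiable, then $G_3$ has an $(A,B)$-realization by Lemma 4.4(3). For the converse, we turn any $(A,B)$-realization into a string model. If $A=\mathrm{DC}$, use the discs themselves. If $A=\mathrm{DR}$, use their interiors. Otherwise $A$ contains T or N, so $B$ does not contain N. Three possibilities remain.

- $B=\mathrm{EC}\cup\mathrm T$. Then $A=\mathrm{DC}\cup\mathrm N$, and we use the boundaries.
- $B=\mathrm{EC}$. Working from larger discs to smaller ones, enlarge each $X$ to a disc $X^+$ with $X\subseteq\operatorname{int}X^+$. Make the enlargements so small that disjoint discs stay disjoint, non-nested discs stay non-nested, and $X^+\subseteq\operatorname{int}Y^+$ whenever $X\subsetneq Y$. Red pairs now have type DC or N, and blue pairs have type PO. Use the new boundaries.
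- $B=\mathrm T$. In the interior of each $X$, choose a disc $X^-$ containing all discs of the realization that are NTPP to $X$. Use the open annuli $\operatorname{int}X\setminus X^-$. These are disjoint for pairs of type DC, EC or N. For a pair of type T, they meet near a common boundary point.

*Case 4: the remaining clashes.* Neither relation contains DC or PO, and T and N are not on opposite sides. We may therefore assume $A=\mathrm{EC}$ and $B\subseteq\mathrm T\cup\mathrm N$. By Lemma 2.4, the closure of $\{A,B\}$ contains PO. Apply Case 1 to the clash EC, PO, and then Lemma 2.3. □

## 5. Classification of RCC-8

It remains to show that a subalgebra which avoids both sources of hardness lies in one of the six classes. Two lemmas deal with relations containing EQ.

**Lemma 5.1** A subalgebra containing two disjoint, non-trivial, symmetric relations $Q,M$ contains a clash.

**Proof:** We may assume $\mathrm{EQ}\in Q$. Then $M$ and $Q\circ M$ are irreflexive. Suppose that $q\subseteq q\circ m$ for some types $q\subseteq Q$ and $m\subseteq M$. Then $Q\cap(Q\circ M)\cap(Q\circ M)^\smile$ forms a clash with $M$. By Table 2, the inclusion holds for distinct types $q,m$ when

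- $q$ is DC or PO;
- $q=\mathrm{EC}$ and $m\ne\mathrm N$; or
- $q$ is T or N, and $m$ is neither DC nor EC.

Two cases are left. In the first, $Q=\{\mathrm{EC},\mathrm{EQ}\}$ and $M=\mathrm N$. Then $(Q\circ M)\cap(Q\circ M)^\smile=\mathrm{DC}\cup\mathrm{PO}\cup\mathrm N$, and the argument above applies with this relation in place of $M$. In the second, $Q\subseteq\mathrm T\cup\mathrm N\cup\mathrm{EQ}$ and $M\subseteq\mathrm{DR}$. Then Lemma 2.4 gives the clash $M$, PO. □

**Lemma 5.2** A subalgebra containing $\mathrm W'=\mathrm W\cup\mathrm{EQ}$ and a non-empty irreflexive relation $R$ contains W.

**Proof:** If $R\subseteq\mathrm{DR}\cup\mathrm{PO}$, then $R\circ\mathrm W'$ is irreflexive and contains TPP. Otherwise $R$ or $R^\smile$ meets W. Intersecting with $\mathrm W'$, we obtain one of W, TPP and NTPPI. From NTPPI we obtain $\mathrm W'\cap(\mathrm{NTPPI}\circ\mathrm W')^\smile=\mathrm{TPP}$. From TPP we obtain $\mathrm W'\cap(\mathrm{TPP}\circ\mathrm W')=\mathrm W$. □

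**Lemma 5.3** A subalgebra $\mathcal S$ containing neither W nor a clash is a subset of a class in Table 3.

**Proof:** If $\mathcal S$ has no non-empty irreflexive relation, then $\mathcal S\subseteq R_8^{\mathrm{EQ}}$. Assume that it has one. Then $\mathrm W'\notin\mathcal S$ by Lemma 5.2.

If $R\cap R^\smile$ is trivial, then $R$ avoids DC, EC and PO, and has at most one member from each of T and N. Since W, $\mathrm W'$ and their converses are excluded, every such $R\in\mathcal S$ is contained in $\mathrm P$ or in $\mathrm P^\smile$.

*Case 1: $\mathcal S$ has no non-empty symmetric irreflexive relation.* Then no irreflexive relation in $\mathcal S$ contains PO. Let $M$ be a minimal non-empty irreflexive relation in $\mathcal S$. After taking its converse if necessary, $M\subseteq\mathrm{PP}$.

Let $R\in\mathcal S$ with $R\not\subseteq\mathrm P^\smile$. By Table 2, $R^\smile\circ M$ contains PO, so it also contains EQ. Thus $R$ meets $M$, and $M\subseteq R$ by minimality. Applying this to converses as well gives $\mathcal S\subseteq R_8^b$ for any $b\in M$.

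*Case 2: $\mathcal S$ has a non-empty symmetric irreflexive relation.* Let $M$ be a minimal one. By Lemma 5.1, every non-trivial symmetric relation in $\mathcal S$ meets $M$, and hence contains it. Therefore:

(†) Every $R\in\mathcal S$ satisfies $M\subseteq R$, $R\subseteq\mathrm P$ or $R\subseteq\mathrm P^\smile$.

If $\mathrm{PO}\in M$, then $\mathcal S\subseteq R_8^{\mathrm{PO}}$, so assume $\mathrm{PO}\notin M$. If $\mathcal S$ has no non-trivial subset of P, then all its non-trivial relations contain $M$. In that case $\mathcal S\subseteq R_8^b$ for any $b\in M\cap(\mathrm{DR}\cup\mathrm{PP})$.

Otherwise, let $U$ range over the non-trivial subsets of P in $\mathcal S$. The relation $U^\smile\circ U$ contains PO and avoids DR, so $M\subseteq\mathrm T\cup\mathrm N$ by (†).

Suppose $\mathrm N\subseteq M$. If some $U$ avoided NTPP, then $U^\smile\circ U=\mathrm{PO}\cup\mathrm T\cup\mathrm{EQ}$ would violate (†). Hence $\mathcal S\subseteq R_8^{\mathrm{NTPP}}$.

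Suppose $M=\mathrm T$. If some $U$ avoided TPP, then $\mathcal S$ would contain $U\cap(\mathrm T\circ U)=\mathrm{NTPP}$. It would then contain $\mathrm T\circ\mathrm{NTPP}=\mathrm{PO}\cup\mathrm{PP}$, which violates (†). Hence $\mathcal S\subseteq R_8^{\mathrm{TPP}}$. □

We now have the main theorem.

**Theorem 5.4** Let $\mathcal S\subseteq R_8$. If $\mathcal S$ is a subset of one of

$$R_8^{\mathrm{EQ}},\quad R_8^{\mathrm{DC}},\quad R_8^{\mathrm{EC}},\quad R_8^{\mathrm{PO}},\quad R_8^{\mathrm{TPP}},\quad R_8^{\mathrm{NTPP}},$$

then REAL($\mathcal S$) is polynomial. Otherwise it is NP-complete.

**Proof:** The first assertion is Theorem 3.3. If $\mathcal S$ lies in none of the classes, neither does $\overline{\mathcal S}$. By Lemma 5.3, $\overline{\mathcal S}$ contains W or a clash. Hardness follows from Theorems 4.1 and 4.7 and Lemma 2.3, and membership in NP from Theorem 2.2(1). □

Each of the relations $\mathrm W'$, DC, EC, PO, T and N belongs to exactly one of the six classes, in the order listed. The classes are therefore pairwise incomparable. Unless P = NP, they are exactly the maximal tractable subclasses.

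**Corollary 5.5** If some instance over $\mathcal S\subseteq R_8$ is satisfiable but not realizable, then REAL($\mathcal S$) is NP-complete.

**Proof:** By Theorem 3.3, $\mathcal S$ lies in none of the six classes. □

The RCC-5 relations are the unions of DR, PO, PP, $\mathrm{PP}^\smile$ and EQ. Restricting Table 3 to them gives the following.

**Corollary 5.6** For a subclass of RCC-5, with DR read as disjointness of interiors, realizability is polynomial if the subclass is contained in one of the following four classes, and NP-complete otherwise:

1. the 17 relations that are empty or contain EQ;
2. the 18 relations that are trivial or contain DR;
3. the 22 relations that contain PO or are contained in $\mathrm P$ or $\mathrm P^\smile$;
4. the 14 relations that contain $\mathrm{PP}\cup\mathrm{PP}^\smile$ or are contained in $\mathrm P$ or $\mathrm P^\smile$.

## 6. Discussion

Corollary 5.6 shows what the plane does to the four algebras of Jonsson and Drakengren (1997). Those with 17 and 14 elements remain tractable, while those with 20 and 28 elements shrink to 18 and 22.

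Since planarity of graphs is decidable in polynomial time, one might have expected some subclass in which a planarity test does useful work. Corollary 5.5 rules this out, unless P = NP. In every tractable subclass the geometry can be ignored altogether, and even convexity comes for free.

Efficient algorithms that really use the plane must therefore restrict more than the set of relations. Our instances may leave pairs of variables unconstrained, and the reductions rely on this. Requiring a basic relation for every pair leads to different problems, such as the recognition of map graphs (Chen et al., 2002), and Theorem 5.4 does not classify those.

Several extensions suggest themselves. The tractability results hold for convex regions, but the hardness proofs use non-convex discs, so we have not classified convex realizability. Relations of higher arity and the entailment problem are also outside our results. Finally, the exponent $c$ in Lemma 4.5 is very large, and more economical reductions would be needed to obtain good lower bounds on running time.

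## 7. Conclusions

For plane regions bounded by Jordan curves, the realizability problem is polynomial or NP-complete for each of the $2^{256}$ subclasses of RCC-8. It is polynomial within six explicit classes, where it coincides with satisfiability. Every other subclass expresses either $\{\mathrm{TPP},\mathrm{NTPPI}\}$ or a clash, and is NP-complete.
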